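# Limits of Safe Adaptation with Multiplicative Uncertainties under the Pairwise Angle Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Robust Safe Set Algorithm assumes unbounded inputs and a lower bound $\alpha>0$ on the cosine between any two possible control directions. We determine how far both assumptions can be relaxed. We consider bounded Lipschitz plants with $m\ge2$ inputs, a Euclidean input limit and a constant unknown parameter. Controllers are deterministic and receive exact state samples. Let $\gamma<1$ be the ratio of drift to control authority, and let $\varepsilon=(\gamma^2-\alpha)/(1-\alpha)$. Under fast sampling, the worst-case safety margin is negligible compared with one period of drift if and only if $\alpha>-1/m$ and $\varepsilon m\le1$. When $\varepsilon m\ge4$, an explicit plant forces a margin of order $\kappa\varepsilon m$ periods of drift, where $\kappa=1$ for $\alpha\le0$ and $\kappa=1-\sqrt\alpha/\gamma$ otherwise. A probing controller matches this bound within a factor $O(\log(e/\varepsilon))$. Its existence follows from an extension of Jung's theorem from centers to affine subspaces.

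## 1. INTRODUCTION

A robot whose actuators have an uncertain effect may reach the boundary of its safe set without knowing which input moves it back. If one input works for every possible model, it can retreat at once. Otherwise it must experiment, and it keeps drifting while it does so. The distance lost is a safety margin that the designer has to reserve in advance.

Noren, Zhao and Liu (2021) introduced the Robust Safe Set Algorithm (RSSA) for the first situation. They proved that a common safe input exists if the inputs are unbounded and the possible Lie derivatives $L_g\phi$ are bounded away from zero and have pairwise cosines at least $\alpha>0$. They left input limits open. Wei et al. (2022) compute robust inputs under such limits and search for safety indices that keep the problem feasible. Both works need a common safe input.

Other work addresses learning. Ornik et al. (2020) identify local dynamics by perturbing each of the $m$ inputs in turn. Ahmadi et al. (2023) study safe identification, and Saligrama (2026) proves regret lower bounds for safe adaptive controllers. To our knowledge, no earlier result quantifies what the angle condition provides once the common safe input disappears.

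This paper answers that question for deterministic controllers with exact samples, in the limit of fast sampling. We find the exact threshold at which a margin proportional to the sampling period becomes necessary. Beyond the threshold we prove a lower bound that is linear in $m$. With bounded inputs, this bound can apply even under the original hypothesis $\alpha>0$. We then show that the bound is tight up to a logarithm that does not depend on $m$.

The last step is the hardest. It requires that $O(\varepsilon m\log(e/\varepsilon))$ probes, chosen in advance, reveal a safe input for *every* possible model. We obtain them from a geometric result: for $1/m\le\theta<1$, every set of diameter $\sqrt2$ in $\mathbb R^m$ lies within distance $\sqrt{1-\theta}$ of an affine subspace of dimension $O(\theta m\log(e/\theta))$. Jung (1901) treated subspaces of dimension zero. The extension by Henk (1992) concerns the largest circumradii of projections and sections, whereas we need a projection with small circumradius.

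Our proof compares a martingale with Brownian motion, following Eldan and Lehec (2014) and Bizeul and Klartag (2025). The closest result is by Paouris and Pathak (2026), who allow a few exceptional eigenvalues in this comparison and obtain sharp widths for truncated convex bodies. Their estimates, like those of Bizeul (2026), hold after a suitable affine change of coordinates. Here the angles and the input limit fix the Euclidean structure, so we obtain the required normalization from self-duality instead.

## 2. PROBLEM DESCRIPTION

Consider the plant

$$\dot x=f(x,\xi)+g(x,\xi)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad \|u\|\le U,\tag{1}$$

where $m\ge2$ and $U\in(0,\infty]$. The parameter $\xi$ is a constant unknown element of a known set, whose shape and dimension are unrestricted. Let $\phi$ be a safety index. We assume that $f$, $g$ and $\nabla\phi$ are bounded and Lipschitz in $x$, uniformly in $\xi$.

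Write $a=L_f\phi$ and $b=(L_g\phi)^\top$, so that $\dot\phi=a+b\cdot u$. Fix $D,\beta>0$ and $\alpha\in[-1,1)$. The plant is *admissible* if, whenever $|\phi(x)|\le1$ and for all $\xi,\xi'$,

$$a(x,\xi)\le D,\qquad \|b(x,\xi)\|\ge\beta,\qquad \frac{b(x,\xi)\cdot b(x,\xi')}{\|b(x,\xi)\|\,\|b(x,\xi')\|}\ge\alpha.\tag{2}$$

The last two inequalities are the RSSA condition, except that $\alpha\le0$ is now allowed. Define

$$\gamma=\frac{D}{\beta U},\qquad \varepsilon=\frac{\gamma^2-\alpha}{1-\alpha}.\tag{3}$$

We assume $\gamma<1$, so that a controller that knows $\xi$ can always retreat. Then $\varepsilon<1$. Unbounded inputs correspond to $\gamma=0$.

A controller observes $x$ exactly at times $0,h,2h,\dots$ and holds its input between samples. It may be any deterministic function of the observed history.

**Definition 1 (Safety margin).** For an admissible plant, let

$$M_h=\inf_{\text{controllers}}\ \sup_{\xi,\ \phi(x(0))\le0,\ t\ge0}\ \max\{\phi(x(t)),0\}.$$

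The worst-case normalized margin is

$$\mathcal M=\sup_{\text{admissible plants}}\ \limsup_{h\to0}\frac{M_h}{Dh}.$$

Thus $\mathcal M$ counts the sampling periods of uncontrolled drift that must separate the level $\phi=0$ from the true safety limit.

## 3. REVIEW OF ROBUST SAFE CONTROL

RSSA looks for one input that makes $\dot\phi$ negative for all $\xi$. Let $\mathcal B(x)$ be the closure of the set of unit vectors $b(x,\xi)/\|b(x,\xi)\|$. A common retreat direction exists when the convex hull of $\mathcal B(x)$ avoids the origin. The spherical form of Jung's theorem (see Dekster, 1995) makes this quantitative. Put

$$r_0=\begin{cases}\sqrt{\alpha+(1-\alpha)/m},&\alpha>-1/m,\\0,&\alpha\le-1/m.\end{cases}$$

**Lemma 1 (Common retreat direction).** Under (2), there is a vector $d(x)$ with $\|d(x)\|\le1$ and $v\cdot d(x)\ge r_0$ for all $v\in\mathcal B(x)$.

Appendix A recalls the classical proof. For finite $U$, the input $-Ud(x)$ gives $\dot\phi\le D(1-r_0/\gamma)$. This guarantee fails when $r_0<\gamma$, which is where adaptation matters.

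## 4. LIMITS OF SAFE ADAPTATION

We first construct a plant that delays every controller. We then bound the number of probes needed for an arbitrary admissible plant and turn those probes into a controller.

### 4.1 A Plant That Hides Its Control Direction

Take an integer $1\le s\le m-1$ and a number $r\in[0,1)$. Let $\mathbf 1$ be the all-ones vector, and put

$$z=\frac{r\mathbf 1}{\sqrt m},\qquad \rho=\sqrt{\frac{1-r^2}{1/s-1/m}},$$

$$\mathcal B_{s,r}=\Big\{z+\rho\Big(\lambda-\frac{\mathbf 1}{m}\Big):\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \|\lambda\|^2=\frac1s\Big\}.$$

Consider the plant

$$\dot x=De_1+\beta Qu,\qquad x\in\mathbb R^m,\qquad \phi(x)=x_1,\tag{4}$$

where $Q$ is an unknown orthogonal matrix whose first row belongs to $\mathcal B_{s,r}$. This plant is fully actuated, fully observed and perfectly conditioned.

**Lemma 2 (Lower bound).** If $s/m\le(r^2-\alpha)/(1-\alpha)$, then (4) is admissible, and for every $h>0$,

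$$M_h\ge sh(D-\beta Ur).$$

Here $Ur=0$ when $r=0$, even if $U=\infty$.

The proof is in Appendix B. It fixes $Q$ only after seeing the inputs, as in the resisting-oracle method of Nemirovski and Yudin (1983), which Chen and Hazan (2021) used in control. The set $\mathcal B_{s,r}$ lets the adversary do this without violating the angle condition.

### 4.2 Probe Design

Probing along an orthonormal basis of a subspace reveals the projection $Pb$ onto that subspace. If $\|Pb\|>\gamma\|b\|$, then full input along $-Pb$ overcomes the drift. We therefore seek one projection of small rank with this property for all possible $b$.

We begin with cones. A cone $K$ is *self-dual* if it equals $K^*=\{y:y\cdot v\ge0\text{ for all }v\in K\}$. Throughout, $G$ is a standard Gaussian vector.

**Lemma 3 (Width of a self-dual cone).** Let $K\subset\mathbb R^N$ be self-dual, with $N\ge3$. There is a unit vector $w$ such that, for every $\delta\in(0,1)$, the set

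$$A=\{v\in K:\|v\|=1,\ v\cdot w\le\sqrt\delta\}$$

is either empty or satisfies

$$\mathbb E\sup_{v\in A}v\cdot G\le6\sqrt{p\delta N},\qquad p=\lceil\log(e/\delta)\rceil.$$

The proof is in Appendix C. A probe along $w$ detects the directions outside $A$, and the lemma shows that few further probes are needed for $A$.

**Lemma 4 (Projection of an acute set).** Let $N\ge3$ and $1/N\le\delta<1$. Suppose all inner products between elements of a set in $\mathbb R^N$ are nonnegative. Then there is an orthogonal projection $P$ of rank at most $132\,\delta N\log(e/\delta)$ such that $\|Pv\|^2\ge\delta\|v\|^2$ for every $v$ in the set.

**Theorem 1 (Jung's theorem for affine subspaces).** Let $m\ge2$ and $1/m\le\theta<1$. Every set of diameter at most $\sqrt2$ in $\mathbb R^m$ lies within distance $\sqrt{1-\theta}$ of an affine subspace of dimension at most

$$400\,\theta m\log(e/\theta).$$

For the regular simplex of edge $\sqrt2$, dimension at least $\theta(m+1)-1$ is necessary.

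The proofs are in Appendices D and E. The statement about the simplex is known (see Brandenberg, 2005). It shows that the upper bound is tight up to the logarithm.

### 4.3 Probing Safe Set Algorithm

Let $U<\infty$. Suppose that there are an integer $k$ and a number $\gamma'>\gamma$ such that each state with $|\phi(x)|\le1$ has an orthogonal projection $P(x)$ satisfying

$$\operatorname{rank}P(x)\le k,\qquad \|P(x)v\|\ge\gamma'\quad\text{for all }v\in\mathcal B(x).\tag{5}$$

Let $\Lambda>0$ bound $|\dot\phi|$ over all states, parameters and allowed inputs. Put $\eta=\beta U(\gamma'-\gamma)$ and $J=\lceil2(k+1)\Lambda/\eta\rceil$. The algorithm uses small perturbations as in Ornik et al. (2020), but only within the range of $P$.

**Algorithm 1 (Probing Safe Set Algorithm).** Repeat the following from the current sample $x$.

1. If $\phi(x)+h\Lambda\le0$, apply any reference input of norm at most $U$ for one period and start again.
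2. Otherwise choose an orthonormal basis $(q_i)$ of the range of $P(x)$. Put $u_0=-(U-\sqrt h)\,d(x)$ and $u_i=u_0+\sqrt h\,q_i$.
3. Apply $u_0,u_1,\dots$ for one period each, and record the increments $\Delta_0,\Delta_1,\dots$ of $\phi$.
4. Form $\hat b=h^{-3/2}\sum_{i\ge1}(\Delta_i-\Delta_0)q_i$, and apply $-U\hat b/\|\hat b\|$ for $J$ periods.

**Lemma 5 (Safety guarantee of Algorithm 1).** Suppose the plant is admissible, $U<\infty$, (5) holds, and $\phi(x(0))\le0$. For all sufficiently small $h$,

$$\phi(x(t))\le(k+1)Dh\max\{1-r_0/\gamma,0\}+O(h^{3/2}),$$

uniformly in $t\ge0$, $\xi$, the initial state and the reference inputs.

The proof is in Appendix F. We can now state the main result.

**Theorem 2 (Margin under the angle condition).** In the setting of Section 2, the following hold.

1. $\mathcal M=0$ if and only if $\alpha>-1/m$ and $\varepsilon m\le1$.
2. Let $\kappa=1$ if $\alpha\le0$, and $\kappa=1-\sqrt\alpha/\gamma$ if $\alpha>0$. If $\varepsilon m\ge4$, then

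$$\frac1{16}\,\kappa\varepsilon m\ \le\ \mathcal M\ \le\ 802\,\kappa\varepsilon m\log\frac e\varepsilon .$$

The upper bound also holds for $1<\varepsilon m<4$. The lower bound holds for $M_h/(Dh)$ at every $h>0$, on a plant of the form (4).

The proof is in Appendix G.

With unbounded inputs, the RSSA hypothesis $\alpha>0$ can therefore be weakened to $\alpha>-1/m$, and no further, at negligible cost. Once $\alpha\le-8/m$, the margin is of order $|\alpha|m$ up to a factor $\log(e/|\alpha|)$. A condition that is too weak for robust control still reduces the margin well below the order $m$ needed at $\alpha=-1$.

With bounded inputs, the margin is negligible in every dimension exactly when $\alpha\ge\gamma^2$. For example, take $\alpha=1/10$ and actuators twice as strong as a known model requires, so that $\gamma=1/2$. Then $\mathcal M=0$ exactly when $m\le6$. Lemma 2 with $r=2/5$ gives $\mathcal M\ge\lfloor m/15\rfloor/5$.

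## 5. SAFE ADAPTATION WITH KNOWN ACTUATOR SIGNS

Suppose the sign of each actuator's effect on $\phi$ is known, but its strength is unknown and may be zero. After changing signs, every $b(x,\xi)$ has nonnegative entries, so the angle condition holds with $\alpha=0$. Let $\mathcal M_+$ be the margin of Definition 1 restricted to admissible plants of this kind. In this case the probes are explicit and the logarithm disappears.

**Lemma 6 (Known signs).** If $\gamma^2m\ge4$, then

$$\gamma^2m/16\le\mathcal M_+\le2\gamma^2m+2.$$

The proof is in Appendix H. The controller divides the actuators into groups of about $1/\gamma^2$ and perturbs one group at a time. In this range, the necessary margin scales as the inverse square of the input limit.

## 6. CONCLUSIONS AND LIMITATIONS

For deterministic controllers with exact and fast sampling, we found the exact range of $\alpha$, $\gamma$ and $m$ in which the angle condition gives safety with negligible margin. For $\varepsilon m\ge4$, we determined the worst-case margin within a factor $O(\log(e/\varepsilon))$.

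We do not know whether this logarithm is necessary. Lemma 6 suggests that it may not be. The general probes are proved to exist, but we give no efficient way to compute them, and the constants are not optimized.

The bounds are worst-case statements, and the hard uncertainty sets are nonconvex, so a particular plant may need much less margin. The lower bound concerns sure safety and does not cover randomized controllers that may fail with some probability. The upper bound does not cover sensor noise of fixed size.

## Appendix A. Proof of Lemma 1

For $\alpha\le-1/m$, take $d=0$. Otherwise let $y$ be the point of $\operatorname{conv}\mathcal B(x)$ nearest the origin. Then $v\cdot y\ge\|y\|^2$ for every $v\in\mathcal B(x)$. If $y=\sum_{i=1}^q\lambda_iv_i$ is a convex combination of points of $\mathcal B(x)$, then

$$\|y\|^2\ge\alpha+(1-\alpha)\sum_i\lambda_i^2\ge\alpha+\frac{1-\alpha}{q}.$$

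Carathéodory's theorem allows $q=m+1$, which shows that $y\ne0$. The points with positive weight lie in the hyperplane $v\cdot y=\|y\|^2$. Applying Carathéodory's theorem in this hyperplane allows $q=m$. Hence $\|y\|\ge r_0$, and $d=y/\|y\|$ works. ∎

## Appendix B. Proof of Lemma 2

The vector $\lambda-\mathbf 1/m$ is orthogonal to $z$ and has squared norm $1/s-1/m$. So $\mathcal B_{s,r}$ consists of unit vectors. Since $\lambda\cdot\lambda'\ge0$, their inner products are at least

$$r^2-\frac{\rho^2}{m}=r^2-\frac{(1-r^2)s}{m-s}.$$

This is at least $\alpha$ exactly when $s/m\le(r^2-\alpha)/(1-\alpha)$. Thus the plant is admissible.

*Generating a history.* Fix a controller and start at $x^{(0)}=0$. The bilinear form

$$\langle u,u'\rangle_z=u\cdot u'-(z\cdot u)(z\cdot u')$$

is positive definite because $r<1$. As the inputs $u_0,\dots,u_{s-2}$ arrive, use Gram–Schmidt to extend a linear isometry $T$ from their span, equipped with this form, into Euclidean $\mathbb R^{m-1}$. Put $Vu=(z\cdot u,Tu)\in\mathbb R^m$. Then $V$ preserves ordinary inner products. Supply the controller with the samples

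$$x^{(j+1)}=x^{(j)}+h(De_1+\beta Vu_j),\qquad 0\le j\le s-2.$$

They also determine the next input $u_{s-1}$.

*Choosing a direction.* Consider the polytope

$$\Big\{\lambda\ge0:\ \sum_i\lambda_i=1,\ (\lambda-\mathbf 1/m)\cdot u_j=0\ \text{ for }0\le j\le s-2\Big\}.$$

It contains $\mathbf 1/m$, so it has a vertex $\lambda^*$ with $(\lambda^*-\mathbf 1/m)\cdot u_{s-1}\ge0$. There are only $s$ equality constraints. Hence $\lambda^*$ has at most $s$ nonzero entries, and $\|\lambda^*\|^2\ge1/s$.

Some point of the segment from $\mathbf 1/m$ to $\lambda^*$ therefore has squared norm $1/s$. The corresponding $v\in\mathcal B_{s,r}$ satisfies

$$v\cdot u_j=z\cdot u_j\quad(j\le s-2),\qquad v\cdot u_{s-1}\ge z\cdot u_{s-1}.$$

*Choosing the parameter.* The lists $(u_0,\dots,u_{s-2},v)$ and $(Vu_0,\dots,Vu_{s-2},e_1)$ have the same Gram matrix. So some orthogonal $Q$ maps the first list to the second. Its first row is $v$, and it produces exactly the supplied samples. For this $Q$,

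$$\phi(x(sh))=h\sum_{j=0}^{s-1}(D+\beta v\cdot u_j)\ge h\sum_{j=0}^{s-1}(D+\beta z\cdot u_j)\ge sh(D-\beta Ur).\qquad∎$$

## Appendix C. Proof of Lemma 3

A self-dual cone is closed and convex, contains no line, and has nonempty interior. Let $\Omega=\operatorname{int}K$. We use two published facts.

**(F1)** There is a unique smooth convex function $F$ on $\Omega$ that satisfies $\det\nabla^2F=e^{2F}$, tends to $+\infty$ at the boundary, and has a complete Hessian metric. It is a self-concordant barrier with $F(tx)=F(x)-N\log t$. Its Hessian metric has nonpositive Ricci curvature. These are Theorems 1.3–1.5 of Fox (2015). Existence is due to Cheng and Yau, the curvature bound goes back to Calabi, and the barrier property was also proved by Hildebrand (2014).

**(F2)** For such a barrier, $F_*(y)=\sup_x\{-x\cdot y-F(x)\}$ is a barrier on $\operatorname{int}K^*$, and the maps $-\nabla F$ and $-\nabla F_*$ are mutually inverse diffeomorphisms (Nesterov and Nemirovskii, 1994, Section 2.4).

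Write $H=\nabla^2F$. Subscripts on $F$ denote derivatives, $(F^{ij})=H^{-1}$, and repeated indices in these symbols are summed. Homogeneity gives

$$x\cdot\nabla F=-N,\qquad Hx=-\nabla F,\qquad F_{abc}x^c=-2F_{ab}.\tag{6}$$

*Step 1: a point where $H=I$.* At $y=-\nabla F(x)$ we have $F_*(y)=-N-F(x)$ and $\nabla^2F_*(y)=H(x)^{-1}$. Thus $F_*+N$ solves the equation in (F1). Its metric is complete because $-\nabla F$ is an isometry between the two Hessian metrics. Since $K^*=K$, uniqueness gives $F_*+N=F$. In particular, $-\nabla F$ is an involution.

Let $x_*\in\Omega$ minimize $F(x)+\|x\|^2/2$. Then $-\nabla F(x_*)=x_*$, and (6) gives $\|x_*\|^2=N$. Differentiating the involution at this fixed point gives $H(x_*)^2=I$. As $H$ is positive definite, $H(x_*)=I$. Set $w=x_*/\sqrt N$.

*Step 2: derivative bounds.* Put $S_{ab}=F^{ik}F^{jl}F_{ija}F_{klb}$. Differentiating $\log\det H=2F$ once and then twice gives

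$$F^{ij}F_{ija}=2F_a,\qquad F^{ij}F_{ijab}=2F_{ab}+S_{ab}.\tag{7}$$

The Ricci tensor of a Hessian metric is

$$\tfrac14\big(S_{ab}-F_{abk}F^{kl}F^{ij}F_{ijl}\big).$$

By (6) and (7), this equals $\tfrac14S_{ab}-F_{ab}$. So (F1) gives $S\preceq4H$.

Let $\sigma=H^{-1/2}$, and define symmetric matrices $C_i$ by $(C_i)_{ab}=\nabla^3F(\sigma e_i,\sigma e_a,\sigma e_b)$. Symmetry of third derivatives yields

$$\sum_iC_i^2=\sigma S\sigma\preceq4I.\tag{8}$$

*Step 3: a process that stays in the cone.* Let $W$ be a standard Brownian motion, and solve

$$dX_t=\sigma(X_t)\,dW_t,\qquad X_0=x_*.$$

Up to the lifetime of $X$, the process $F(X_t)$ has drift $N/2$ and, by (6), quadratic variation $Nt$. The process $x_*\cdot X_t$ is a nonnegative local martingale. Both are therefore almost surely bounded on bounded time intervals.

Since $x_*\in\operatorname{int}K^*$, a bound on $x_*\cdot X_t$ also bounds $\|X_t\|$. Hence $X$ remains in a compact subset of $\Omega$ on each bounded interval, and it exists for all time.

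*Step 4: few eigenvalues become large.* By (7), the matrix $H_t=H(X_t)$ satisfies

$$dH_t=\sum_iH_t^{1/2}C_iH_t^{1/2}\,dW_t^i+(H_t+S/2)\,dt.$$

Note that $p\ge2$. By Itô's formula, the drift of $\operatorname{tr}H_t^p$ is

$$p\operatorname{tr}\big(H^{p-1}(H+S/2)\big)+\frac p2\sum_{l=1}^{p-1}\sum_i\operatorname{tr}(H^lC_iH^{p-l}C_i).$$

Work in an eigenbasis of $H$, with eigenvalues $\mu_a$. The weighted arithmetic–geometric mean inequality and the symmetry of $C_i$ give

$$\operatorname{tr}(H^lC_iH^{p-l}C_i)=\sum_{a,b}\mu_a^l\mu_b^{p-l}(C_i)_{ab}^2\le\operatorname{tr}(H^pC_i^2).$$

By (8), the drift is at most $(3p+2p(p-1))\operatorname{tr}H^p\le3p^2\operatorname{tr}H^p$. Thus $e^{-3p^2t}\operatorname{tr}H_t^p$ is a nonnegative local supermartingale starting at $N$.

For $t\le\tau:=1/(3p)$, it follows that $\mathbb E\operatorname{tr}H_t^p\le Ne^p$. Since $9>e^2$,

$$\mathbb E\,\#\{\text{eigenvalues of }H_t\text{ above }9\}\le Ne^{-p}.\tag{9}$$

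*Step 5: comparison with Brownian motion.* Take an independent Brownian motion $W'$, and define

$$R_t=\int_0^t\big(\tfrac19I-H_{t'}^{-1}\big)_+^{1/2}\,dW'_{t'},\qquad Y_t=X_t-x_*+R_t,$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. The quadratic covariation of $Y$ grows at rate at least $I/9$. By (9), $\mathbb E\|R_\tau\|^2\le\tau Ne^{-p}/9$.

Suppose $A\ne\emptyset$, and let $\psi(y)=\sup_{v\in A}(-v\cdot y)$. This function is convex and 1-Lipschitz. Self-duality gives $v\cdot X_t\ge0$ for $v\in A$, so

$$\psi(Y_t)\le\sqrt{\delta N}+\|R_t\|.\tag{10}$$

Put $\Psi(t,y)=\mathbb E\,\psi(y+\tfrac13\sqrt{\tau-t}\,G)$. It is convex in $y$ and satisfies $\partial_t\Psi+\frac1{18}\Delta\Psi=0$ for $t<\tau$. Hence $\Psi(t,Y_t)$ is a local submartingale on $[0,\tau)$. By (10), it is bounded above by the integrable variable

$$\sqrt{\delta N}+\sup_{t\le\tau}\|R_t\|+\tfrac13\sqrt{\tau N}.$$

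Localization and the reverse Fatou lemma give $\Psi(0,0)\le\mathbb E\psi(Y_\tau)$. Using (10) again,

$$\frac{\sqrt\tau}{3}\,\mathbb E\psi(G)\le\sqrt{\delta N}+\frac{\sqrt\tau}{3}\sqrt{Ne^{-p}}.$$

Finally, $G$ is symmetric and $e^{-p}\le\delta/e$. Therefore

$$\mathbb E\sup_{v\in A}v\cdot G\le3\sqrt{3p\delta N}+\sqrt{\delta N/e}\le6\sqrt{p\delta N}.\qquad∎$$

## Appendix D. Proof of Lemma 4

By Zorn's lemma, the set lies in a maximal set $K$ with nonnegative inner products. Then $K\subset K^*$. Any element of $K^*$ could be adjoined to $K$, so $K=K^*$ (compare Barker and Foran, 1976).

Take $w$, $A$ and $p$ from Lemma 3, and put $k=1+\lceil64p\delta N\rceil$. Since $p\delta N\ge2$ and $p\le2\log(e/\delta)$,

$$k+1\le66p\delta N\le132\,\delta N\log(e/\delta).$$

If $k>N$, take $P=I$. If $A$ is empty, project onto $w$. Otherwise let $\Gamma$ be a $k\times N$ matrix of independent standard Gaussians. The inequalities of Gordon (1988) give

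$$\mathbb E\min_{v\in A}\|\Gamma v\|\ge\sqrt{k-1}-\mathbb E\sup_{v\in A}v\cdot G,\qquad \mathbb E\|\Gamma\|_{\rm op}\le\sqrt k+\sqrt N.$$

The first expectation is at least $2\sqrt{p\delta N}$ by Lemma 3, and the second is at most $2\sqrt N$. Some realization thus satisfies

$$\min_{v\in A}\|\Gamma v\|>\sqrt\delta\,\|\Gamma\|_{\rm op}.$$

Let $P$ project onto the span of $w$ and the rows of this $\Gamma$. For $v\in A$, we have $\|Pv\|\ge\|\Gamma v\|/\|\Gamma\|_{\rm op}>\sqrt\delta$. For any other unit vector in $K$, we have $\|Pv\|\ge v\cdot w>\sqrt\delta$. ∎

## Appendix E. Proof of Theorem 1

For $\theta\ge1/2$, take the whole space. Otherwise, use Jung's theorem to translate the set into the unit ball. Points with $\|x\|^2<1-\theta$ are close enough to every linear subspace. Any two of the remaining points satisfy

$$x\cdot x'=\tfrac12\big(\|x\|^2+\|x'\|^2-\|x-x'\|^2\big)\ge-\theta.$$

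Their lifts $(x,\sqrt\theta)\in\mathbb R^{m+1}$ therefore have nonnegative inner products.

Apply Lemma 4 to the lifts with $\delta=2\theta$. Let $L\subset\mathbb R^m$ be the image of the range of $P$ under deletion of the last coordinate. Then

$$\dim L\le264\,\theta(m+1)\log(e/\theta)\le400\,\theta m\log(e/\theta).$$

The range of $P$ lies in $L\oplus\mathbb R$. So each remaining point satisfies

$$\|P_Lx\|^2+\theta\ge2\theta(\|x\|^2+\theta)\ge2\theta.$$

Hence $\operatorname{dist}(x,L)^2=\|x\|^2-\|P_Lx\|^2\le1-\theta$.

For the last claim, a uniformly chosen vertex of the regular simplex has covariance $I/(m+1)$. Its mean squared distance from any $k$-dimensional affine subspace is at least $(m-k)/(m+1)$. This can be at most $1-\theta$ only if $k\ge\theta(m+1)-1$. ∎

## Appendix F. Proof of Lemma 5

Step 1 keeps $\phi\le0$. Consider one execution of Steps 2–4, starting from a state with $-h\Lambda<\phi\le0$. For small $h$, conditions (2) and (5) apply at this state. Let $a$, $b$ and $P$ be the values there.

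The execution lasts at most $(k+1+J)h$, and $J$ does not depend on $h$. The Lie derivatives therefore stay within $O(h)$ of $a$ and $b$. All error terms below are uniform, by the assumptions of Section 2.

During probing, Lemma 1 gives

$$\dot\phi\le D-\beta Ur_0+O(\sqrt h)=D(1-r_0/\gamma)+O(\sqrt h).$$

Probing lasts at most $k+1$ periods, so the claimed bound holds throughout it.

The increments satisfy $\Delta_i=h(a+b\cdot u_i)+O(h^2)$, and hence $\hat b=Pb+O(\sqrt h)$. Since $\|Pb\|\ge\beta\gamma'$, the retreat input is well defined for small $h$. During the retreat,

$$\dot\phi\le D-U\|Pb\|+O(\sqrt h)\le-\eta+O(\sqrt h)\le-\eta/2.$$

Probing raises $\phi$ by at most $(k+1)h\Lambda$. The retreat lowers it by at least $Jh\eta/2\ge(k+1)h\Lambda$. The execution thus ends with $\phi\le0$, and induction completes the proof. ∎

## Appendix G. Proof of Theorem 2

*Part 1, sufficiency.* Suppose $\alpha>-1/m$ and $\varepsilon m\le1$. Then $r_0>0$ and $r_0\ge\gamma$. If $U=\infty$, let the controller impose a finite limit on itself, large enough that the resulting $\gamma$ is below $r_0$. Lemma 5 with $P=I$ and $\gamma'=1$ gives $M_h=O(h^{3/2})$ for every admissible plant.

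*Part 1, necessity.* If $\alpha\le-1/m$, take the scalar plant $\dot x=D+\beta\xi\cdot u$ with $\phi=x$. Let $\xi$ range over the $m+1$ unit vertices of a centered regular simplex. Their pairwise inner products equal $-1/m$, so the plant is admissible. The vertices sum to zero, so one of them has $\xi\cdot u_0\ge0$ for the first input $u_0$. Starting from $x=0$ gives $M_h\ge Dh$.

If $\alpha>-1/m$ and $\varepsilon m>1$, then $0<r_0<\gamma$. Lemma 2 with $s=1$ and $r=r_0$ gives $\mathcal M\ge1-r_0/\gamma>0$.

*Part 2, lower bound.* Choose

$$r=\tfrac12\big(\gamma+\sqrt{\max\{\alpha,0\}}\big),\qquad s=\lfloor\varepsilon m/4\rfloor.$$

Then $1\le s\le m-1$ and $s\ge\varepsilon m/8$. We also have $r^2-\alpha\ge(\gamma^2-\alpha)/4$. This is immediate for $\alpha\le0$. For $\alpha>0$, it follows from $\gamma>\sqrt\alpha$ and

$$r^2-\alpha=\tfrac14(\gamma-\sqrt\alpha)(\gamma+3\sqrt\alpha).$$

Thus Lemma 2 applies. If $\gamma>0$, then $D-\beta Ur=\kappa D/2$. If $\gamma=0$, then $\alpha<0$ and $r=0$, so this quantity is $D$. In both cases $M_h\ge Dh\,\kappa\varepsilon m/16$.

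*Part 2, upper bound.* Assume $\varepsilon m>1$. If $\varepsilon\ge1/2$, take $P=I$ and $\gamma'=1$. Otherwise apply Theorem 1 with $\theta=2\varepsilon$ to the set $\mathcal B(x)/\sqrt{1-\alpha}$, whose diameter is at most $\sqrt2$. Let $P(x)$ project onto the linear span of the resulting affine subspace. For $v\in\mathcal B(x)$,

$$\|P(x)v\|^2\ge1-(1-\alpha)(1-2\varepsilon)=\gamma^2+(1-\alpha)\varepsilon=:\gamma'^2>\gamma^2.$$

In either case, (5) holds with

$$k+1\le800\,\varepsilon m\log(e/\varepsilon)+2\le802\,\varepsilon m\log(e/\varepsilon).$$

For finite $U$, the claim follows from Lemma 5, because $\max\{1-r_0/\gamma,0\}\le\kappa$. For $U=\infty$ we have $\kappa=1$. Impose a finite limit $U'$ with $D/(\beta U')<\gamma'$ and apply Lemma 5 with that limit. ∎

## Appendix H. Proof of Lemma 6

For the lower bound, take $s=\lfloor\gamma^2m/4\rfloor$ and $r=\sqrt{s/m}\le\gamma/2$. Then $\rho=\sqrt s$, and the elements of $\mathcal B_{s,r}$ are the nonnegative vectors $\sqrt s\,\lambda$. Lemma 2 with $\alpha=0$ gives

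$$\mathcal M_+\ge s/2\ge\gamma^2m/16.$$

For the upper bound, put $\ell=\lceil\gamma^{-2}\rceil-1$, so that $1/(2\gamma^2)\le\ell<1/\gamma^2$. Divide the coordinates into $k=\lceil m/\ell\rceil$ groups $I_j$ of size at most $\ell$. Let $P$ project onto the span of their indicator vectors. For a nonnegative unit vector $v$,

$$\|Pv\|^2=\sum_j\frac{\big(\sum_{i\in I_j}v_i\big)^2}{|I_j|}\ge\frac1\ell>\gamma^2.$$

Lemma 5 now gives $\mathcal M_+\le k+1\le2\gamma^2m+2$. ∎
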